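# On the Existence and Computability of Assumption-Free Confidence Bounds for Information Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential entropy has no confidence interval unless the density is assumed to be regular. We ask what samples alone can certify about a general information measure, i.e., a linear combination of joint differential entropies, and whether an algorithm can certify it. First, for every such measure we determine the largest value that a valid lower confidence bound can reach, and give a histogram based bound that converges to it. Our main result is that this optimum can be out of reach of every algorithm. We exhibit a sum of seven (conditional) mutual informations of eight real variables for which every computable bound fails completely at some histogram density. There the optimal bound converges to a positive number, while the computable one is positive with probability at most its error level, at every sample size. The same holds for tests of the seven corresponding independence statements. The proof embeds entangled two-player games into this classical model and applies MIP\* = RE.

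## 1 Introduction

Sums and differences of entropies are used to quantify dependence, redundancy and the misfit of graphical models, and in practice they must be inferred from samples. Pichler, Piantanida and Koliander [15] showed that this cannot be done with a guaranteed accuracy unless assumptions are imposed, such as a known support and Lipschitz constant. Their counterexamples use two devices: a rare component with extreme entropy [15, Prop. 2], and random labels on very fine bins [15, Sec. 4.1.1].

One-sided statements sometimes survive both devices. Mutual information, for instance, can be bounded from below by quantizing. This suggests two questions about an arbitrary information measure. Are the two devices the only obstructions? And can whatever survives them be extracted by an algorithm? The answers are yes and no, respectively.

### 1.1 Our Contribution

- In Section 2 (Theorem 1) we find the asymptotically optimal assumption-free lower confidence bound for every information measure $F$. A finite bound exists only if $F\ge0$ is a valid information inequality. The optimal bound then converges to a value $\underline F$, the infimum of $F$ over all structure that could be hidden in the low-order digits of the variables.
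- In Section 3 (Theorem 3) we give one explicit measure of eight variables for which no computable bound is optimal, or even detects positivity wherever the optimal bound does. An oracle for the halting problem is necessary and sufficient for this task.
- As a by-product, we obtain a fixed single-letter expression with four auxiliary variables that is continuous on every finite alphabet, but that no algorithm can approximate.

### 1.2 Previous Work

The nonexistence of nonparametric confidence intervals goes back to Bahadur and Savage [3]. Donoho [6] showed that semicontinuous functionals still admit one-sided bounds, and our positive result follows his principle of minimizing over a confidence neighborhood. McAllester and Stratos [13] proved that distribution-free lower bounds on mutual information from $N$ samples are $O(\log N)$. Shah and Peters [17] proved that a valid test of one conditional independence statement with a continuous conditioning variable has no power beyond its level. Our Lemma 7 adapts the hiding arguments of [17] and [15, Sec. 4.1.1] to arbitrary measures. We also use Chan's notion of a balanced inequality [5] and the description of monotone entropy formulas by Alhejji and Smith [2].

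Boeken, Skapinakis, Genin and Mooij [4] recently characterized testability from finite-precision data in topological terms. Such criteria concern the existence of a test. In our example a test exists, but it cannot be computed. Noncomputability is known elsewhere in inference, e.g., for conditioning [1], where the halting problem is built into the model. Our null hypothesis consists of seven independence statements and nothing else.

Li [12] and Kühne and Yashfe [11] proved that conditional independence implication is undecidable, and Yashfe [19] proved the same for membership in the closed entropy cone. There the statements or the entropy vector form the input, the number of variables is unbounded, and the question is an exact one. Undecidability of that kind is compatible with numerical approximation. We fix the statements and the number of variables, and we exclude approximation. This contrasts with causal networks with latent variables, which have cardinality bounds [16] and convergent hierarchies of outer approximations [14].

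The one deep result that we use is MIP\* = RE, due to Ji, Natarajan, Vidick, Wright and Yuen [9]. The passage from unitary matrices to Gaussian vectors is borrowed from ergodic theory [10].

## 2 The Existence of Optimal Confidence Bounds

Let $\mathcal P$ be the family of probability density functions (pdfs) on $\mathbb R^K$ for which every subvector has finite differential entropy. Let $\mathcal P_\infty\subset\mathcal P$ consist of the smooth, compactly supported pdfs. An *information measure* is given by real coefficients $c_S$, indexed by the nonempty sets $S\subseteq\{1,\dots,K\}$. For $X\sim p\in\mathcal P$, and for a finitely valued vector $Z$, we put
$$F(p)=F(X):=\sum_S c_S\,h(X_S),\qquad F(Z):=\sum_S c_S\,H(Z_S).$$
We write $\sigma:=\sum_Sc_S$ and $\|c\|:=\sum_S|c_S|$, and $H_2$ denotes binary entropy. The measure is *balanced* if $\sum_{S\ni k}c_S=0$ for every $k$. We call it *nonnegative* if it is balanced and $F(Z)\ge0$ for every finitely valued $Z$. This is equivalent to $F\ge0$ on $\mathcal P$ (cf. [5] and Appendix A).

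Fix $\delta\in(0,1)$. A *lower confidence bound* is a measurable function $\hat F$ of $N$ i.i.d. samples, with values in $[-\infty,\infty)$, such that
$$\mathrm P_q\{\hat F>F(q)\}\le\delta\quad\text{for all }q\in\mathcal P_\infty .$$
Requiring validity only on $\mathcal P_\infty$ strengthens the negative results. The bound that we construct is valid on all of $\mathcal P$. Upper bounds are covered by passing to $-F$.

A finitely valued $Y=(Y_1,\dots,Y_K)$ is an *extension* of $Z$ if there are maps $\varphi_k$ such that $(\varphi_k(Y_k))_k$ is distributed as $Z$. We apply the quantizer
$$\Delta_m(x):=\max\{-m,\min\{m,2^{-m}\lfloor2^mx\rfloor\}\},\qquad m\ge0,$$
element-wise. On $\mathbb R^K$ it has $M_m:=(m2^{m+1}+1)^K$ cells. For nonnegative $F$ define
$$\underline F(Z):=\inf\{F(Y):Y\text{ extends }Z\},\qquad \underline F(p):=\lim_{m\to\infty}\underline F(\Delta_mX).\tag{1}$$
The sequence is nondecreasing, because $\Delta_{m+1}X$ extends $\Delta_mX$. We also write $\underline F(P)$ if $Z$ has probability mass function (pmf) $P$.

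If $Z$ takes finitely many values in $2^{-m}\mathbb Z^K$, its *histogram* $p_Z$ is the pdf of $Z$ plus independent uniform noise on $[0,2^{-m})^K$. Lemma 5 shows that $F(p_Z)=F(Z)$ and $\underline F(p_Z)=\underline F(Z)$.

Given $N$ samples, let $m$ be the largest integer with $M_m\le\sqrt N$, and let $\hat P_N$ be the empirical pmf of the samples quantized by $\Delta_m$. Set
$$\varepsilon_N:=\frac12\sqrt{\frac{M_m}N}+\sqrt{\frac1{2N}\log\frac{N(N+1)}\delta},$$
$$\hat F_N:=\underline F(\hat P_N)-\sigma\varepsilon_N\log M_m-\|c\|\,H_2(\min\{\varepsilon_N,\tfrac12\}).\tag{2}$$

**Theorem 1.** *Let $p\in\mathcal P$, and let $\hat F$ be any lower confidence bound, for any sample size.*

*(a) If $F$ is not nonnegative, then $\mathrm P_p\{\hat F>-\infty\}\le\delta$.*

*(b) If $F$ is nonnegative, then $0\le\underline F(p)\le F(p)$ and $\mathrm P_p\{\hat F>\underline F(p)\}\le\delta$.*

*(c) If $F$ is nonnegative, then $\mathrm P_p\{\hat F_N>\underline F(p)\text{ for some }N\}\le\delta$, and $\hat F_N\to\underline F(p)$ almost surely.*

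The proof is in Appendix A. The two extreme cases can be read off the coefficients.

**Corollary 2.** *Let $F$ be nonnegative.*

*(a) $\underline F$ vanishes on $\mathcal P$ if and only if $\sigma=0$.*

*(b) $\underline F=F$ on $\mathcal P$ if and only if $\sum_{S\in\mathcal F}c_S\le0$ for every $k$ and every family $\mathcal F$ of sets containing $k$ that is closed under taking supersets.*

*Proof.* If $\sigma=0$, then $\underline F=0$ by Lemma 6. Otherwise $\sigma>0$, by the same lemma. Take $Z=(W,\dots,W)$ for a fair bit $W$. Every extension satisfies $H(Y_S)=\log2+H(Y_S|W)$. Applying nonnegativity conditionally on $W$ gives $F(Y)\ge\sigma\log2$, so $\underline F(p_Z)>0$.

For (b), Lemma 5(iii) and (iv) show that $\underline F=F$ on $\mathcal P$ exactly when $F(Y)\ge F(Z)$ for all $Z$ and all extensions $Y$ of $Z$. For balanced $F$, this monotonicity is equivalent to the stated condition by [2, Sec. III]. ∎

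*Remark 1.* If both $F$ and $-F$ are nonnegative, then $F=0$. Hence no nonzero information measure has a confidence interval that is almost surely bounded. Mutual information and total correlation fall under Corollary 2(b), whereas conditional mutual information has $\sigma=0$.

*Remark 2.* Intermediate cases lead to familiar optimization problems. If $F=I(X_1,X_2;X_3)+\gamma I(X_1;X_2|X_3)$ with $\gamma>0$, and $Z_3$ is constant, then
$$\underline F(Z)=\inf_W\big[I(Z_1,Z_2;W)+\gamma I(Z_1;Z_2|W)\big].$$
This is the Lagrangian form of Wyner's common information [18].

## 3 The Nonexistence of Computable Optimal Bounds

Let $K=8$. We name the variables $A_1,A_2,B_1,B_2,L_1,L_2,U,V$, and abbreviate $A=(A_1,A_2)$, $B=(B_1,B_2)$ and $L=(L_1,L_2)$. Consider the nonnegative measure
$$\begin{aligned}F_8:={}&\sum_{i=1}^2\big[I(L_i;A_i)+I(L_i;B_i)\big]+I(A_1,B_1,L_1;A_2,B_2,L_2)\\&+I(U;B,L\,|\,A)+I(V;A,L,U\,|\,B).\end{aligned}\tag{3}$$
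The hypothesis $F_8=0$ describes two independent triples. In each triple the label $L_i$ is independent of $A_i$ and of $B_i$, though not necessarily of the pair. The variable $U$ is a noisy function of $A$, and $V$ is a noisy function of $B$.

A *test of level $\delta$* is a sequence of Borel rejection regions $\mathcal R_N\subseteq(\mathbb R^8)^N$ with $\mathrm P_q(\mathcal R_N)\le\delta$ for all $N$ and all $q\in\mathcal P_\infty$ with $F_8(q)=0$. The test is *computable* if an algorithm, given $N$, enumerates dyadic boxes whose union is $\mathcal R_N$ up to a Lebesgue null set. This covers every deterministic program that reads finitely many digits of the samples before it rejects, with no limit on running time. In particular, lower confidence bounds for $F_8$ that one program evaluates to arbitrary precision give the computable test $\{\hat F>0\}$.

We call $p$ *refutable* if $\underline F_8(p)>0$. A *rational histogram* is a histogram on $[0,1]^8$ whose cells have rational probabilities.

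**Theorem 3.** *Let $\delta\in(0,1)$ be rational.*

*(a) There is a test of level $\delta$ whose power tends to one at every refutable $p\in\mathcal P$.*

*(b) For every computable test of level $\delta$, there is a refutable rational histogram $p$ such that*
$$\mathrm P_p(\mathcal R_N)\le\delta\quad\text{for all }N.$$

*(c) No algorithm, given a rational pmf $P$ and a rational $\varepsilon>0$, approximates $\underline F_8(P)$ to within $\varepsilon$. No algorithm decides whether $\underline F_8(P)=0$.*

The theorem rests on the following reduction, which is proved in Appendix B.

**Proposition 4.** *There is an algorithm that maps every Turing machine $\pi$ to a finite list $\mathcal S_\pi$ of rational pmfs of eight variables, with the following properties.*

*(i) If $\pi$ halts, then some $P\in\mathcal S_\pi$ has an extension $Y$ with $F_8(Y)=0$.*

*(ii) If $\pi$ does not halt, then $\underline F_8(P)>0$ for every $P\in\mathcal S_\pi$.*

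*Proof of Theorem 3.* For (a), take $\mathcal R_N=\{\hat F_N>0\}$ and apply Theorem 1.

For (b), encode the letters of each $P\in\mathcal S_\pi$ as distinct points of a dyadic grid in $[0,1)$. This gives a rational histogram $p_P$ with $\underline F_8(p_P)=\underline F_8(P)$. Suppose that a computable test of level $\delta$ violates (b), and consider the statement
$$\text{for every }P\in\mathcal S_\pi\text{ there is an }N\text{ with }\mathrm P_{p_P}(\mathcal R_N)>\delta.\tag{4}$$
The list is finite, and $\mathrm P_{p_P}(\mathcal R_N)$ is the supremum of the rational probabilities of finite unions of enumerated boxes. So there is a search that terminates exactly when (4) holds.

If $\pi$ does not halt, then (4) holds by (ii) and our assumption. If $\pi$ halts, then (4) fails, because (i) and Lemma 7 give a $P\in\mathcal S_\pi$ with $\mathrm P_{p_P}(\mathcal R_N)\le\delta$ for all $N$. Running the search in parallel with $\pi$ would therefore decide the halting problem.

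For (c), either algorithm would give a search that terminates exactly when $\underline F_8(P)>0$ for all $P\in\mathcal S_\pi$. This leads to the same contradiction. ∎

*Remark 3.* The proof shows that any oracle which computes a test as in (a) also decides the halting problem. Conversely, for rational $P$, continuity of entropy allows us to restrict the infimum in (1) to extensions with rational pmfs. These can be enumerated, so a halting oracle suffices to evaluate (2) to any precision.

*Remark 4.* No single histogram defeats all algorithms. If $p_P$ is refutable, Lemma 6 gives a rational $\rho>0$ such that $\underline F_8>0$ within total variation distance $2\rho$ of $P$. Rejecting when $N$ is large and the empirical pmf of the quantized samples lies within $\rho$ of $P$ is a computable test of level $\delta$. Its power at $p_P$ tends to one.

*Remark 5.* In the pmfs of Proposition 4, $A$ and $B$ are constant. Then $\underline F_8(P)$ is the infimum of (3) over four finitely valued auxiliary variables $A_1,A_2,B_1,B_2$, for a given law of $(L,U,V)$. This single-letter expression has the explicit modulus of continuity of Lemma 6. For fixed auxiliary alphabets the minimum is computable. By (c), there is therefore no computable bound on the alphabet sizes needed to come within $\varepsilon$ of the infimum.

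## 4 Discussion and Perspectives

Rare components and finely hidden labels account for all asymptotic limits on assumption-free confidence bounds for information measures. The value that survives them is statistically attainable, but it need not be attainable by an algorithm. With a known support and Lipschitz constant, [15, Th. 3] gives a computable confidence interval for every entropy in (3). Regularity assumptions therefore remove a computational obstruction as well as a statistical one. Without them, Theorem 3(b) applies to every valid computable bound, including variational ones.

Two questions remain open. First, we do not know the smallest number of variables for which $\underline F$ can be uncomputable with integer coefficients. It lies between three and eight, since for $K\le2$ the only nonnegative measures are zero and the positive multiples of mutual information. Second, the values $\underline F_8(p)$ missed in Theorem 3(b) may be very small. We have not shown that a computable bound must miss arbitrarily large values.

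## Appendix A: Proof of Theorem 1

Let $c_+$ and $c_-$ be the sums of the positive and negative parts of the $c_S$, so that $c_++c_-=\|c\|$.

**Lemma 5.**

*(i) For two pdfs in $\mathcal P$, or two finitely supported pmfs, and $\varepsilon\in[0,1]$,*
$$-c_-H_2(\varepsilon)\le F((1-\varepsilon)p+\varepsilon q)-(1-\varepsilon)F(p)-\varepsilon F(q)\le c_+H_2(\varepsilon).\tag{5}$$

*(ii) Let $F$ be balanced, let $Y$ be finitely valued, and let $Y,\nu_1,\dots,\nu_K$ be independent. If the $\nu_k$ are finitely valued, then $F((Y_k,\nu_k)_k)=F(Y)$. If they have finite differential entropy and each $Y_k$ is real and determined by $Y_k+\nu_k$, then $F(Y+\nu)=F(Y)$.*

*(iii) If $F$ is balanced and $X\sim p\in\mathcal P$, then $F(\Delta_mX)\to F(p)$.*

*(iv) If $F$ is nonnegative, then $F(p_Z)=F(Z)$ and $\underline F(p_Z)=\underline F(Z)$.*

*Proof.* In (i), the middle expression equals $\sum_Sc_SI(X_S;W)$, where $W$ indicates the mixture component. Each of these mutual informations lies in $[0,H_2(\varepsilon)]$.

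In (ii), the entropy indexed by $S$ is $H(Y_S)$ plus the entropies of the $\nu_k$ with $k\in S$. The added terms cancel by balance.

In (iii), balance gives $F(p)=-\sum_Sc_S\,D(p_S\|\prod_{k\in S}p_k)$ with finite terms, and the same identity holds for pmfs. Relative entropy converges along refining finite partitions that generate the Borel sets [7].

In (iv), the first identity follows from (ii). For $X\sim p_Z$ and large $j$, the vector $\Delta_jX$ is, up to relabeling, $Z$ with independent digits appended to each coordinate. It extends $Z$, so $\underline F(\Delta_jX)\ge\underline F(Z)$. Appending such digits to any extension of $Z$ and using (ii) gives the reverse inequality. ∎

**Lemma 6.** *Let $F$ be nonnegative. Then $\sigma\ge0$ and $0\le\underline F(Z)\le\sigma H(Z)$. If $P,Q$ are pmfs on a product alphabet of size $M$, at total variation distance at most $\varepsilon$, then*
$$|\underline F(P)-\underline F(Q)|\le\sigma\varepsilon\log M+\|c\|\,H_2(\min\{\varepsilon,\tfrac12\}).$$

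*Proof.* The extension $Y=(Z,\dots,Z)$ has $F(Y)=\sigma H(Z)$, which gives the first claims.

Every extension can be written as $Y_k=(Z_k,W_k)$. A mixture of extensions of two pmfs then extends their mixture. Conversely, every extension of a proper mixture arises in this way, by applying its kernel $P_{W|Z}$ to the two components. Hence (5) also holds for $\underline F$.

The claimed bound is nondecreasing in $\varepsilon$, so assume that the distance equals $\varepsilon$. Write $P=(1-\varepsilon)R+\varepsilon P'$ and $Q=(1-\varepsilon)R+\varepsilon Q'$. Apply (5) for $\underline F$ to both, subtract, and use $\underline F(P'),\underline F(Q')\in[0,\sigma\log M]$. ∎

The next lemma hides an extension inside the cells of a histogram.

**Lemma 7.** *Let $F$ be balanced, let $p_Z$ be a histogram, and let $Y$ extend $Z$. If a Borel set $\mathcal R\subseteq(\mathbb R^K)^N$ has $\mathrm P_q(\mathcal R)\le\delta$ for all $q\in\mathcal P_\infty$ with $F(q)=F(Y)$, then $\mathrm P_{p_Z}(\mathcal R)\le\delta$.*

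*Proof.* Append to each $Y_k$ an independent uniform variable on $J$ letters. This leaves $F(Y)$ unchanged, and every letter of $Y_k$ now has probability at most $1/J$.

Let $2^{-m}$ be the cell width. For each $k$ and each letter $y$ of $Y_k$, independently draw a point $\xi_k(y)$ uniformly from $\varphi_k(y)+[0,2^{-m})$. Let $\nu_1,\dots,\nu_K$ be independent, with a smooth pdf supported in $[-1,1]$. For fixed $\xi$ and $\tau>0$, the vector $(\xi_k(Y_k)+\tau\nu_k)_k$ has a pdf $q_{\xi,\tau}\in\mathcal P_\infty$.

If, for each $k$, the points $\xi_k(y)$ are more than $2\tau$ apart, then $F(q_{\xi,\tau})=F(Y)$ by Lemma 5(ii). The probability of this event tends to one as $\tau\to0$. Therefore
$$\limsup_{\tau\to0}\mathbb E_\xi\,\mathrm P_{q_{\xi,\tau}}(\mathcal R)\le\delta.$$

Now draw $N$ copies of $Y$ first and $\xi$ afterwards. Except with probability $KN^2/J$, no letter is repeated in any coordinate. Given such copies, the points of $\xi$ that are used are independent and uniform in their intervals. Thus the law of the sample, averaged over $\xi$, is within total variation distance $KN^2/J$ of that of $N$ independent copies of $X+\tau\nu$, where $X\sim p_Z$. The pdf of $X+\tau\nu$ tends to $p_Z$ in $L^1$. Hence $\mathrm P_{p_Z}(\mathcal R)\le\delta+KN^2/J$, and we let $J\to\infty$. ∎

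*Proof of Theorem 1.* (a) We first show that $\inf_{\mathcal P_\infty}F=-\infty$. Multiplying $X_k$ by $a>0$ adds $(\sum_{S\ni k}c_S)\log a$ to $F$, which settles the unbalanced case. If $F$ is balanced and $F(Y)<0$, combine $n$ independent copies of $Y$ coordinate-wise, label the letters by integers, and add small smooth noise. By Lemma 5(ii), the result has $F=nF(Y)$.

We continue as in [15, Prop. 2]. For $p\in\mathcal P_\infty$, $t\in\mathbb R$ and $\varepsilon\in(0,1)$, use (5) to choose $q\in\mathcal P_\infty$ with $F((1-\varepsilon)p+\varepsilon q)<t$. Validity at this mixture gives $\mathrm P_p\{\hat F>t\}\le\delta+N\varepsilon$. Let $\varepsilon\to0$ and $t\to-\infty$. The conclusion extends to $\mathcal P$, in which $\mathcal P_\infty$ is $L^1$-dense.

(b) Lemma 5(iii) gives $0\le\underline F(p)\le F(p)$. Let $t>\underline F(p)$. Every $\Delta_mX$ has an extension $Y$ with $F(Y)<t$. By Lemma 7, the event $\{\hat F>t\}$ has probability at most $\delta$ under the histogram of $\Delta_mX$. These histograms converge to $p$ in $L^1$, so the same holds under $p$. Let $t\downarrow\underline F(p)$.

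(c) By Cauchy–Schwarz, the expected total variation distance between $\hat P_N$ and the pmf of $\Delta_mX$ is at most $\frac12\sqrt{M_m/N}$. Changing one sample changes this distance by at most $1/N$. By the bounded differences inequality [8], it exceeds $\varepsilon_N$ with probability at most $\delta/(N(N+1))$. Otherwise Lemma 6 gives
$$\underline F(\Delta_mX)-2r_N\le\hat F_N\le\underline F(\Delta_mX)\le\underline F(p),$$
where $r_N$ is the amount subtracted in (2). As $N\to\infty$, we have $m\to\infty$ and $r_N\to0$. The union bound and the Borel–Cantelli lemma finish the proof. ∎

## Appendix B: Proof of Proposition 4

A *game* consists of a finite question set $\mathcal X$, an answer set $\{0,1\}^r$, a rational pmf $\mu$ on $\mathcal X^2$, and a set $\mathcal W$ of winning tuples $w=(x,y,a,b)$ of two questions and two answers. We write $\mu_w:=\mu(x,y)$.

A *strategy* consists of a unit vector $\psi$ in a tensor product of two finite-dimensional complex Hilbert spaces, and positive semidefinite operators $\Pi^x_{i,a}$ on the $i$-th space with $\sum_a\Pi^x_{i,a}=\mathrm{Id}$ for all $i$ and $x$. The *entangled value* $\omega$ is the supremum over strategies of
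$$\sum_{w\in\mathcal W}\mu_w\,\langle\psi,(\Pi^x_{1,a}\otimes\Pi^y_{2,b})\psi\rangle.$$
Inner products are conjugate-linear in the first argument. By Naimark dilation, the supremum is unchanged if the operators are required to be projections.

**Theorem 8** ([9]). *There is an algorithm that maps every Turing machine $\pi$ to a game with $\omega=1$ if $\pi$ halts, and $\omega\le\frac12$ otherwise.*

Padding the answer sets with losing answers brings any game to the form above.

We turn a game into a score for $(L,U,V)$. The labels take values in $\mathcal L:=\mathcal X\times\{0,1\}^r$, and throughout this appendix $L$ is uniform on $\mathcal L^2$. For labels $\ell_1=(x,s)$ and $\ell_2=(y,t)$, and for $u\in\mathbb C$ and $v\in\mathbb C^{\mathcal W}$, let
$$\begin{aligned}\lambda(\ell,u,v):={}&2|\mathcal X|^2\mu(x,y)\sum_{a,b:\,(x,y,a,b)\in\mathcal W}(-1)^{a\cdot s+b\cdot t}\,\mathrm{Re}(\bar v_{xyab}\,u)\\&-\sum_{w\in\mathcal W}\mu_w|v_w|^2-\tfrac12|u|^2.\end{aligned}$$
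Averaging over the labels gives
$$\mathbb E\lambda=\sum_{w\in\mathcal W}\mu_w\big(2\,\mathrm{Re}\,\kappa_w-\mathbb E|V_w|^2\big)-\tfrac12\mathbb E|U|^2,\tag{6}$$
where, for $w=(x,y,a,b)$,
$$\kappa_w:=4^{-r}\sum_{s,t}(-1)^{a\cdot s+b\cdot t}\,\mathbb E\big[\bar V_wU\,\big|\,L_1=(x,s),L_2=(y,t)\big].$$

We first show that an approximate solution of $F_8=0$ yields a strategy (Lemma 9). We then show that a strategy yields an exact solution (Lemma 10). Finally, we round to finitely many rational pmfs (Lemma 11).

**Lemma 9.** *Suppose that $\omega\le\frac12$. Let $Z$ be finitely valued, with constant $A$ and $B$, uniform $L$, and $(U,V)\in\mathbb C\times\mathbb C^{\mathcal W}$. If $\underline F_8(Z)=0$, then $\mathbb E\lambda\le0$.*

*Proof.* Take an extension with $F_8\le\varepsilon$. No term of (3) conditions on $L_1,L_2,U$ or $V$. By data processing, we may therefore assume that only $A_1,A_2,B_1,B_2$ are extended. Let $P$ be the resulting pmf, and discard letters of probability zero. Below, $o(1)$ tends to zero with $\varepsilon$ at a rate that depends on $Z$ and the game, but not on the alphabets of $A$ and $B$.

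*Step 1: factorization.* Define
$$P':=P_{A_1B_1L_1}\,P_{A_2B_2L_2}\,P_{U|A}\,P_{V|B}.$$
Where a kernel is undefined, choose it arbitrarily on the alphabet of $U$ or $V$. By the chain rule, $D(P\|P')$ is the sum of the last three terms of (3), so it is at most $\varepsilon$. The score is bounded on the given alphabets, so Pinsker's inequality gives $\mathbb E\lambda=\mathbb E'\lambda+o(1)$, where $\mathbb E'$ refers to $P'$. The labels are uniform under $P'$ as well.

*Step 2: contractions.* Put
$$\alpha_i(z):=\max_{\ell\in\mathcal L}P(A_i=z|L_i=\ell),\qquad\beta_i(z):=\max_{\ell\in\mathcal L}P(B_i=z|L_i=\ell).$$
Then $\alpha_i\ge P_{A_i}$. Since $I(L_i;A_i)\le\varepsilon$, Pinsker's and Jensen's inequalities give
$$\sum_z\alpha_i(z)-1\le\sum_\ell\mathrm{TV}(P_{A_i|L_i=\ell},P_{A_i})\le|\mathcal L|\sqrt{\varepsilon/2}.\tag{7}$$
The same holds for $\beta_i$. Define $T_{i,\ell}\colon L^2(\alpha_i)\to L^2(\beta_i)$ by
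$$\langle g,T_{i,\ell}f\rangle:=\mathbb E\big[\overline{g(B_i)}f(A_i)\,\big|\,L_i=\ell\big].$$
The measures $\alpha_i$ and $\beta_i$ dominate the conditional marginals pointwise, so Cauchy–Schwarz gives $\|T_{i,\ell}\|\le1$.

Now let $f(A):=\mathbb E'[U|A]$ and $g_w(B):=\mathbb E'[V_w|B]$. We regard $f$ as a vector in $L^2(\alpha_1)\otimes L^2(\alpha_2)$, and $g_w$ as a vector in $L^2(\beta_1)\otimes L^2(\beta_2)$. These functions are bounded by a constant depending only on $Z$. Under $P'$, the vectors $A$ and $B$ each have independent components. Hence (7) and Jensen's inequality give
$$\|f\|^2\le\mathbb E'|U|^2+o(1),\qquad\|g_w\|^2\le\mathbb E'|V_w|^2+o(1).\tag{8}$$
The product form of $P'$ also gives
$$\mathbb E'[\bar V_wU\,|\,L=(\ell_1,\ell_2)]=\langle g_w,(T_{1,\ell_1}\otimes T_{2,\ell_2})f\rangle.\tag{9}$$

*Step 3: a strategy.* Let
$$C^x_{i,a}:=2^{-r}\sum_s(-1)^{a\cdot s}\,T_{i,(x,s)},\qquad C_w:=C^x_{1,a}\otimes C^y_{2,b}.$$
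By orthogonality of the characters of $\{0,1\}^r$,
$$\sum_a(C^x_{i,a})^*C^x_{i,a}=2^{-r}\sum_sT_{i,(x,s)}^*T_{i,(x,s)}\le\mathrm{Id}.$$
Adding the deficit to one answer turns the operators $(C^x_{i,a})^*C^x_{i,a}$ into those of a strategy, and cannot decrease the winning probability. Hence
$$\sum_{w\in\mathcal W}\mu_w\|C_wf\|^2\le\omega\|f\|^2.$$
By (9), $\kappa_w=\langle g_w,C_wf\rangle$ under $P'$. We insert this and (8) into (6), and use $2\,\mathrm{Re}\langle g,z\rangle-\|g\|^2\le\|z\|^2$. This gives
$$\mathbb E'\lambda\le\sum_w\mu_w\|C_wf\|^2-\tfrac12\|f\|^2+o(1)\le(\omega-\tfrac12)\|f\|^2+o(1)\le o(1).$$
Let $\varepsilon\to0$. ∎

For the converse, let $\Gamma_m\subset\mathbb C$ be the finite set of numbers whose real and imaginary parts lie in the range of $\Delta_m$. On complex vectors, $\Delta_m$ acts on all real and imaginary parts.

**Lemma 10.** *From the game one can compute an integer $m$ with the following property. If $\omega=1$, there is a finitely valued $Y=(A,B,L,U,V)$ with uniform $L$ and $(U,V)\in\Gamma_m\times\Gamma_m^{\mathcal W}$, such that $F_8(Y)=0$ and $\mathbb E\lambda\ge\frac14$.*

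*Proof. Step 1: a Gaussian solution.* Take a projective strategy that wins with probability $\theta\ge0.9$. The matrices
$$O_{i,(x,s)}:=\sum_a(-1)^{a\cdot s}\,\Pi^x_{i,a}$$
are unitary. Let $A_1,A_2$ be standard complex Gaussian vectors in the two spaces of the strategy, independent of each other and of $L$. With $\psi_w:=(\Pi^x_{1,a}\otimes\Pi^y_{2,b})\psi$, and a bar denoting entry-wise conjugation, set
$$B_i:=\overline{O_{i,L_i}}\,A_i,\qquad U:=\psi^{\mathsf T}(A_1\otimes A_2),\qquad V_w:=\psi_w^{\mathsf T}(B_1\otimes B_2).$$
By unitary invariance, $B_i$ is standard Gaussian and independent of $L_i$. The two triples are independent, $U$ is a function of $A$, and $V$ is a function of $B$.

The entries of $A_1\otimes A_2$ are orthonormal random variables. Therefore $\mathbb E|U|^2=1$, $\mathbb E|V_w|^2=\|\psi_w\|^2$, and
$$\mathbb E[\bar V_wU\,|\,L=(\ell_1,\ell_2)]=\langle\psi_w,(O_{1,\ell_1}\otimes O_{2,\ell_2})\psi\rangle.$$
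Fourier inversion gives $\kappa_w=\|\psi_w\|^2$. By (6),
$$\mathbb E\lambda=\sum_w\mu_w\|\psi_w\|^2-\tfrac12=\theta-\tfrac12\ge0.4.$$

*Step 2: quantizing $U$ and $V$.* This step must not depend on the unknown dimension of the strategy. Given $A_2$, the variable $U$ is complex Gaussian. By the singular value decomposition of $\psi$, its conditional variance is distributed as $\sum_j\gamma_j|G_j|^2$, where $\gamma_j\ge0$, $\sum_j\gamma_j=1$, and the $G_j$ are standard complex Gaussians. Since $\mathbb E|G_j|^4=2$, convexity gives $\mathbb E|U|^4\le4$. Likewise $\mathbb E|V_w|^4\le4$, because $\|\psi_w\|\le1$. It follows that
$$\mathbb E|U-\Delta_mU|^2\le2\,(4^{-m}+4m^{-2}),$$
and the same bound holds for each $V_w$.

For each pair of labels, $\lambda$ is a real quadratic form with known coefficients. By Cauchy–Schwarz, we can therefore compute $m$ from the game alone such that replacing $(U,V)$ by $(\Delta_mU,\Delta_mV)$ changes $\mathbb E\lambda$ by at most $0.1$.

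*Step 3: quantizing $A$ and $B$.* The variables $\Delta_mU$ and $\Delta_mV$ are finitely valued functions of $A$ and $B$, respectively. By martingale convergence, there are functions $U_j$ of $\Delta_jA$ and $V_j$ of $\Delta_jB$, with values in $\Gamma_m$ and $\Gamma_m^{\mathcal W}$, that agree with them with probability tending to one. The score is bounded on these alphabets. So for large $j$, the vector $Y=(\Delta_jA,\Delta_jB,L,U_j,V_j)$ has $\mathbb E\lambda\ge\frac14$.

The first five terms of (3) vanish for $Y$, since functions of independent variables are independent. The last two vanish since $U_j$ and $V_j$ are determined by the conditioning variables. ∎

Fix finite alphabets $\mathcal U,\mathcal V$. Let $\mathcal K$ be the set of kernels $k=P_{UV|L}$ on these alphabets that arise from a finitely valued $Y$ with uniform $L$ and $F_8(Y)=0$.

**Lemma 11.** *Given $\mathcal L,\mathcal U,\mathcal V$ and a rational $\varepsilon\in(0,1)$, one can compute a finite set $\mathcal N$ of rational kernels with the following property. For every $k\in\mathcal K$ there is a kernel $k'$ with $(1-\varepsilon)k+\varepsilon k'\in\mathcal N\cap\mathcal K$.*

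*Proof.* We first show that $\mathcal K$ is convex. Given two solutions, draw their pairs $(A_i,B_i)$ and $(A_i',B_i')$ independently given $L_i$, and toss an independent coin $W$. Use $(A_1,A_1',W)$, $(A_2,A_2')$ as the new $A$, and $(B_1,B_1',W)$, $(B_2,B_2')$ as the new $B$. Let $W$ select the solution that generates both $U$ and $V$. All seven terms of (3) vanish, and the kernel is the desired mixture.

Let $\mathcal A$ be the rational polytope of kernels whose $U$-marginal and $V$-marginal do not depend on the labels. If $F_8=0$, then $L$ is independent of $A$ and of $B$. Hence $\mathcal K\subseteq\mathcal A$.

Next we find a polytope in $\mathcal K$ of the same dimension as $\mathcal A$. Choose maps $e_1,e_2\colon\mathcal L\to\{\pm1\}$ and letters $u,u'\in\mathcal U$ and $v,v'\in\mathcal V$. Let $A_1,A_2$ be uniform signs, independent of each other and of $L$, and put $B_i=e_i(L_i)A_i$. Let $U$ be $u$ or $u'$ according as $A_1A_2$ is $1$ or $-1$. Let $V$ be $v$ or $v'$ according to $B_1B_2$ in the same way. Then $F_8=0$. Writing $[u]$ for a point mass, the kernel is
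$$\tfrac14([u]+[u'])\otimes([v]+[v'])+\tfrac14e_1(\ell_1)e_2(\ell_2)\,([u]-[u'])\otimes([v]-[v']).$$
Let $\mathcal K_0\subseteq\mathcal K$ be the convex hull of these finitely many kernels.

Taking $u=u'$ and $v=v'$ shows that $\mathcal K_0$ contains all kernels that do not depend on the labels. Replacing $e_1$ by $-e_1$ and subtracting isolates the second summand. These summands span all arrays whose two marginals vanish for every label pair. Every element of $\mathcal A$ is the product of its marginals plus such an array. Hence $\mathcal K_0$ and $\mathcal A$ have the same affine hull.

Both polytopes are explicit. We can therefore compute a rational $\rho>0$ such that $\mathcal K_0$ contains a ball of radius $\rho$ in this affine hull. We can also compute a finite set $\mathcal N\subset\mathcal A$ of rational kernels that is $\varepsilon\rho/2$-dense in $\mathcal A$. For $k\in\mathcal K$, the set $(1-\varepsilon)k+\varepsilon\mathcal K_0$ lies in $\mathcal K$ and contains a ball of radius $\varepsilon\rho$ in the affine hull. It therefore meets $\mathcal N$. ∎

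*Proof of Proposition 4.* Given $\pi$, compute the game of Theorem 8 and the integer $m$ of Lemma 10. Set $\mathcal U=\Gamma_m$ and $\mathcal V=\Gamma_m^{\mathcal W}$. Compute an integer $R\ge1$ that bounds $|\lambda|$ on these alphabets, and apply Lemma 11 with $\varepsilon=1/(16R)$.

Let $\mathcal S_\pi$ list the pmfs that have constant $A$ and $B$, uniform $L$, a kernel $P_{UV|L}\in\mathcal N$, and $\mathbb E\lambda>0$. This list is computable, because all numbers involved are rational.

If $\pi$ halts, Lemma 10 gives a kernel in $\mathcal K$ with $\mathbb E\lambda\ge\frac14$. Lemma 11 then gives one in $\mathcal N\cap\mathcal K$ with $\mathbb E\lambda\ge\frac14-2\varepsilon R=\frac18$. This proves (i). If $\pi$ does not halt, then $\omega\le\frac12$, and Lemma 9 shows that every listed pmf has $\underline F_8>0$. This proves (ii). ∎
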